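# THE WORST-CASE RATE OF ADAFACTOR UNDER NON-CONVEX SMOOTH STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adafactor combines a factored second moment, update clipping, and a step-size proportional to the scale of the weights. For the decay rate $1-k^{-c}$, an earlier analysis bounds the smallest squared gradient norm by $\tilde{\mathcal O}(T^{1/2-c})$, with constants that depend on the largest iterate. We determine the worst-case rate of the complete algorithm under the same assumptions. For $n\times m$ weights with $m,n\ge3$, relative step-sizes $\rho_0/\sqrt k$, and every $c\in[1/4,1]$, the rate is
$$\tilde\Theta\Big(\frac1{\sqrt T}+\frac1{mn}\Big).$$
The upper bound involves no trajectory-dependent quantity. It covers the default $c=0.8$, constant clipping and warm-up. The floor $1/(mn)$ is caused by the relative step-size, and the range $c\ge1/4$ cannot be enlarged in general. For step-sizes $\rho_0k^{-a}$ with $1/2\le a<3/4$, the floor is $\tilde\Theta((mn)^{-1/(3-4a)})$. It disappears at $a=3/4$ when $\rho_0$ is small enough.

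## 1 INTRODUCTION

Consider minimizing a smooth, possibly non-convex function $f:\mathbb R^{n\times m}\to\mathbb R$ from unbiased stochastic gradients. Adafactor (Shazeer & Stern, 2018) does this with $\mathcal O(m+n)$ memory for its statistics, because it keeps only the row and column sums of Adam's second moment.

The paper *Convergence of Adafactor under Non-Convex Smooth Stochastic Optimization*, cited below as [CoA], studies the method under bounded stochastic gradients. Take $\beta_{2,k}=1-k^{-c}$ with $1/2\le c\le1$, and $\rho_k=\rho_0/\sqrt k$. Its Theorems 6.1 and 7.1 state that, with probability at least $1-\delta$,
$$\min_{k\le T}\|\nabla f(X_k)\|_F^2\le\mathcal O\big(T^{1/2-c}\log(T/\delta)\big),\tag{1}$$
provided that clipping is removed or its threshold grows.

This leaves two gaps. First, (1) gives only $T^{-0.3}$ at the default $c=0.8$. A second estimate, [CoA, Proposition B.1], gives $T^{-c/2}$, which is still slower than $T^{-1/2}$. Second, the hidden constant contains $\Theta_{\max}=\max_{k\le T}\|X_k\|_\infty$, which is not controlled. Larger weights produce larger steps, and larger steps can produce larger weights. We therefore ask:

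> *What rate does Adafactor achieve when the bound may depend only on the problem and the hyper-parameters?*

Our contributions are as follows.

- We prove the bound $\tilde{\mathcal O}(1/\sqrt T+1/(mn))$ for all $c\in[1/4,1]$ and all $\rho_0>0$, with or without clipping. It does not involve $\Theta_{\max}$.
- When a dependence on $\Theta_{\max}$ is allowed, as in (1), we improve the exponent from $c-1/2$ to $\min\{1/2,2c\}$, for every $c\in(0,1]$.
- We prove matching lower bounds up to logarithms. In particular, on one fixed problem started near the origin, $\|\nabla f(X_k)\|_F^2\gtrsim1/(mn)$ for all $k$ on every sample path. So $\Theta_{\max}$ in (1) cannot be treated as a constant.
- We identify $3/4$ as the step-size exponent at which this floor disappears.

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Sections 5 and 6 state the upper and lower bounds. Section 7 explains the main ideas. The appendix contains all proofs and an extension to sub-Gaussian noise with unbounded gradients.

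## 2 RELATED WORK

**Convergence of Adafactor.** The closest works are [CoA] and Hong & Lin (2025). The latter obtains rates that are optimal up to logarithms, including under sub-Gaussian noise, through a proxy step-size and an induction argument. We know of no earlier analysis that controls the relative step-size without a bound on the iterates, or that finds the resulting floor. The analysis of the related methods LARS and LAMB by You et al. (2020) assumes that the weight-dependent scaling is bounded above and below.

**Convergence of adaptive methods.** Comparing an adaptive step-size with a predictable proxy is standard (Zaheer et al., 2018; Ward et al., 2020; Défossez et al., 2022). Dereich & Jentzen (2026) bound the memory error of RMSprop by $\mathcal O((1-\beta_2)^2)$ under a Polyak–Łojasiewicz condition. Surendran et al. (2024) observe that a gradient bias of order $k^{-1/4}$ does not slow adaptive methods. Our treatment of $c$ rests on the same two principles, applied to the factored preconditioner.

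**Lower bounds.** The rate $T^{-1/2}$ for the squared gradient norm is optimal under bounded variance (Arjevani et al., 2023). Drori & Shamir (2020) use noise in fresh orthogonal directions to raise the objective along SGD, in a dimension that grows with $T$. We borrow the use of orthogonal noise, but need a construction that runs forever in a fixed dimension. Ours is inspired by transport through state-dependent diffusion in physics (Büttiker, 1987; Landauer, 1988). Our example for small $c$ uses skewed noise, an idea of Reddi et al. (2018).

## 3 PROBLEM SETUP

**Notations.** Let $N=mn$. We write $\|\cdot\|$ for the Frobenius norm and $\mathrm{RMS}(X)=\|X\|/\sqrt N$. The product $\odot$, quotients and square roots of matrices are entrywise. We put $\ell=\log(e/\delta)$ and $x\wedge y=\min\{x,y\}$. The oracle returns $G_k=g(X_k,Z_k)$ for i.i.d. samples $Z_k$. We set $\bar G_k=\nabla f(X_k)$ and $\xi_k=G_k-\bar G_k$. A quantity indexed by $k$ is *predictable* if it is determined by $Z_1,\dots,Z_{k-1}$.

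**Assumptions.** We use the four assumptions of [CoA].

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $f^*=\inf f>-\infty$.
- **(A3)** $\mathbb E\,g(X,Z)=\nabla f(X)$ for all $X$.
- **(A4)** $\|g(X,Z)\|\le G$ almost surely, for all $X$.

The initial point is deterministic. We fix positive numbers $\Delta\ge f(X_1)-f^*$ and $\Theta_0\ge\mathrm{RMS}(X_1)$. An *instance* is a triple $(f,g,X_1)$ with these properties.

## 4 A REVIEW OF ADAFACTOR

For a matrix $V$ with positive entries, let
$$\mathrm{Fac}(V)=\frac{(V\mathbf 1_m)(\mathbf 1_n^\top V)}{\mathbf 1_n^\top V\mathbf 1_m}.$$

**Algorithm 1 (Adafactor).** Set $V_0=0$. For $k=1,2,\dots$, compute
$$
\begin{aligned}
V_k&=\beta_{2,k}V_{k-1}+(1-\beta_{2,k})(G_k\odot G_k+\epsilon_1\mathbf 1_n\mathbf 1_m^\top),& W_k&=\mathrm{Fac}(V_k),\\
U_k&=G_k/\sqrt{W_k},& D_k&=U_k/\max\{1,\mathrm{RMS}(U_k)/d_k\},\\
\theta_k&=\max\{\epsilon_2,\mathrm{RMS}(X_k)\},\quad\eta_k=\theta_k\rho_k,& X_{k+1}&=X_k-\eta_kD_k.
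\end{aligned}
$$

**Matrix factorization.** Only the row and column sums of $V_k$ are stored, since they determine $W_k$. The constants $\epsilon_1,\epsilon_2$ are positive.

**Increasing decay rate.** Throughout, $\beta_{2,1}=1/2$ and $\beta_{2,k}=1-k^{-c}$ for $k\ge2$, where $0<c\le1$.

**Update clipping.** The thresholds are deterministic and satisfy $d_k\ge d>0$. The original method has $d_k=d$. The choice $d_k=\infty$ removes clipping and counts as a case of $d_k\to\infty$.

**Relative step-sizes.** The sequence $\rho_k$ is deterministic. We place the clipping factor in $D_k$, so that $\eta_k$ is predictable.

## 5 CONVERGENCE RESULTS FOR STOCHASTIC ADAFACTOR

In Sections 5 and 6, the positive constants $C$ and $\kappa$ depend only on $L,G,\Delta,\Theta_0,\epsilon_1,\epsilon_2,\rho_0,d$ and the step-size exponent $a$. When we assume $d_k\to\infty$, $C$ may also depend on that sequence. The constants never depend on $m,n,T,\delta$ or the trajectory.

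**Theorem 5.1.** *Assume (A1)–(A4). Let $1/4\le c\le1$ and $\rho_k=\rho_0/\sqrt k$, with any $\rho_0>0$. For all $m,n,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le C\left(\frac{\log(eT/\delta)}{\sqrt T}+\frac{\log(emn)\log(e/\delta)}{mn}\right).$$

Thus the rate $\tilde{\mathcal O}(1/\sqrt T)$ holds for the first $(mn)^2$ iterations with no condition on the iterates. The next theorem has the same form as (1) and strengthens it directly.

**Theorem 5.2.** *Assume (A1)–(A4). Let $0<c\le1$, $\rho_k=\rho_0/\sqrt k$ and $d_k\to\infty$. Put $\Theta_T=\max_{k\le T}\mathrm{RMS}(X_k)\le\Theta_{\max}$. With probability at least $1-\delta$, for all $T\ge1$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le\frac{C(1+\Theta_T)^2}{\sqrt T}\Big(\log\frac{eT}\delta+\sum_{k\le T}k^{-1/2-2c}\Big).$$

Faster step-size decay lowers the floor and eventually removes it.

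**Theorem 5.3.** *Assume (A1)–(A4). Let $1/4\le c\le1$ and $\rho_k=\rho_0k^{-a}$. For each $T\ge1$, the following hold with probability at least $1-\delta$.*

*(i) If $1/2<a<3/4$, then*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le C\Big(\frac{\ell}{T^{1-a}}+\Big(\frac{\ell}{mn}\Big)^{1/(3-4a)}\Big).$$

*(ii) Let $a=3/4$ and $\rho_0\le1$. There is $C$, independent of $\rho_0$, with the following property. If $C\rho_0^2\ell\le mn$, and either $d_k\to\infty$ or $mn\ge C$, then*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le\frac{C\ell}{\rho_0T^{1/4}}.$$

### 5.1 DISCUSSION OF THE HYPER-PARAMETER DEPENDENCY

**The decay exponent $c$.** The table compares the bounds for $\rho_k=\rho_0/\sqrt k$, omitting logarithms.

| Result | Range of $c$ | Rate | At $c=0.8$ | Depends on iterates |
|---|---|---|---|---|
| [CoA, Theorems 6.1, 7.1] | $[1/2,1]$ | $T^{1/2-c}$ | $T^{-0.3}$ | yes |
| [CoA, Proposition B.1] | $[1/2,1]$ | $T^{-c/2}$ | $T^{-0.4}$ | yes |
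| Theorem 5.2 | $(0,1]$ | $T^{-\min\{1/2,2c\}}$ | $T^{-0.5}$ | yes |
| Theorem 5.1 | $[1/4,1]$ | $T^{-1/2}+(mn)^{-1}$ | $T^{-0.5}+(mn)^{-1}$ | no |

**The dimension.** A larger dimension helps because a displacement of length $r$ changes $\mathrm{RMS}(X)$ by at most $r/\sqrt{mn}$.

**Warm-up.** The proof uses only $\rho_k\le\rho_0/\sqrt k$ and $\sum_{k\le T}\rho_k\gtrsim\sqrt T$; see Theorem A.1. Hence Theorem 5.1 also holds for the schedules $\min\{10^{-2},k^{-1/2}\}$ and $\min\{10^{-6}k,k^{-1/2}\}$ of Shazeer & Stern (2018).

**Clipping and $\epsilon_1$.** The constant in Theorem 5.1 is polynomially bounded in the parameters and their reciprocals. A constant threshold is covered for a simple reason. Clipping is inactive once $mn\ge4G^2(G^2+\epsilon_1)/(d\epsilon_1)^2$, and in smaller dimensions the floor term absorbs its effect.

## 6 LOWER BOUNDS FOR STOCHASTIC ADAFACTOR

The floors in Theorems 5.1 and 5.3(i) are attained up to logarithms. This holds for every positive choice of the parameters, whether or not clipping is used.

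**Theorem 6.1.** *Let $m,n\ge3$, $0<c\le1$, and $\rho_k=\rho_0k^{-a}$ with $1/2\le a<3/4$. There is an instance on which every sample path satisfies*
$$\inf_{k\ge1}\|\nabla f(X_k)\|^2\ge\begin{cases}\kappa/(mn),&a=1/2,\\ \kappa\big(mn\log^{2a}(mn)\big)^{-1/(3-4a)},&1/2<a<3/4.\end{cases}$$
*On this instance, $\mathrm{RMS}(X_k)$ grows faster than every power of $k$.*

The dependence on $T$ and the threshold $c=1/4$ are also sharp.

**Theorem 6.2.** *(i) Let $\rho_k=\rho_0k^{-a}$ with $1/2\le a\le3/4$. If $T^{1-a}\le mn$, there is a noiseless instance with $\min_{k\le T}\|\nabla f(X_k)\|^2\ge\kappa T^{a-1}$.*

*(ii) Let $0<c<1/4$, $n=1$, $\rho_k=\rho_0/\sqrt k$ and $d_k=\infty$. For every $m$, and every $T$ above a threshold independent of $m$, there is an instance on which, with probability at least $3/4$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\ge\kappa T^{-2c}\qquad\text{and}\qquad\Theta_T\le C\sqrt{\log(eT)}.$$

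Part (ii) shows that the exponent $2c$ in Theorem 5.2 cannot be improved. With $m=T$, it also shows that Theorem 5.1 fails for each $c<1/4$.

**Corollary 6.3.** *Let $m,n\ge3$, $1/4\le c\le1$ and $\rho_k=\rho_0/\sqrt k$. Let $\mathcal R$ be the supremum, over instances, of the smallest median of $\min_{k\le T}\|\nabla f(X_k)\|^2$. Then*
$$\kappa\Big(\frac1{\sqrt T}+\frac1{mn}\Big)\le\mathcal R\le C\Big(\frac{\log(eT)}{\sqrt T}+\frac{\log(emn)}{mn}\Big).$$

*Proof.* The upper bound is Theorem 5.1 with $\delta=1/2$. For the lower bound, use Theorem 6.2(i) if $\sqrt T\le mn$, and Theorem 6.1 otherwise. ∎

## 7 SUMMARY OF PROOF CHALLENGES AND TECHNIQUES

**Challenge I. The error of the proxy step-size.** The proxy in [CoA] is compared with $W_k$ through $|\sqrt w-\sqrt a|\le\sqrt{|w-a|}$. The resulting error in the descent inequality is logarithmic in $T$ only at $c=1$.

**Solution.** We compare the logarithms of the row, column and total sums. The update is then a predictably preconditioned stochastic gradient plus an error of size $k^{-c}$. Only the square of this error enters the descent inequality.

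**Challenge II. Feedback between weights and step-sizes.** The descent inequality contains $\sum_k\theta_k^2\rho_k^2$. Since $f$ need not be coercive, its value does not control $\theta_k$.

**Solution.** The noise has a bounded cumulative effect on $\log\theta_k$. After removing it, we bound the growth of $\sqrt{\theta_k}$ by the dissipation $\eta_k\|\bar G_k\|^2$ and the proxy error. A weighted Hardy inequality then closes an induction on the total dissipation. For $a=1/2$ the outcome is $\eta_k\lesssim k^{-1/2}+1/N$, up to logarithms, as long as the squared gradient norms remain above order $1/N$.

**Challenge III. Keeping the gradient large forever.** A function that is bounded below can sustain a slope $\varepsilon$ only over a distance of order $\Delta/\varepsilon$.

**Solution.** We use such a slope to enlarge the weights, and continue it with a periodic landscape in three variables. Noise tangent to a circle controls the radius of two variables deterministically. We use this control to keep the iterate on a curve along which the remaining partial derivative is always $-\varepsilon$. This is possible when the step-size is at least of order $\varepsilon^2$, a condition that the growing weights maintain.

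## 8 CONCLUSIONS

With step-sizes $\rho_0/\sqrt k$ and any $c\in[1/4,1]$, Adafactor has worst-case rate $\tilde\Theta(1/\sqrt T+1/(mn))$. The default decay rate costs nothing in the exponent of $T$. The relative step-size creates a floor, which shrinks with the dimension and can be removed by the decay $k^{-3/4}$.

**Limitations.** Our bounds match in $T$ and $mn$ only up to logarithms, and we do not claim sharpness in the other parameters. The polynomial in $1/\epsilon_1$ has higher degree than in [CoA], so the bounds are not numerically informative at $\epsilon_1=10^{-30}$. For $a>1/2$, we show that the term $T^{a-1}$ is necessary only when $T^{1-a}\le mn$.

## REFERENCES

[CoA] *Convergence of Adafactor under non-convex smooth stochastic optimization.* Manuscript.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

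M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 1987.

A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

S. Dereich, A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

Y. Hong, J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

R. Landauer. Motion out of noisy states. *Journal of Statistical Physics*, 1988.

H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

X. Li, F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

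N. Shazeer, M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. *ICML*, 2018.

S. Surendran, A. Godichon-Baggioni, A. Fermanian, S. Le Corff. Non-asymptotic analysis of biased adaptive stochastic approximation. arXiv:2402.02857, 2024.

C. Varner, V. Patel. The challenges of optimization for data science. arXiv:2404.09810, 2024.

R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*, 2020.

Y. You et al. Large batch optimization for deep learning: training BERT in 76 minutes. *ICLR*, 2020.

M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

# A PROOF DETAIL FOR THE UPPER BOUNDS

Define
$$p=(G^2+\epsilon_1)^{-1/2},\qquad q=\frac{2\sqrt{G^2+\epsilon_1}}{\epsilon_1},\qquad\Lambda=\sum_{k\le T}k^{-a-1/2}.$$
Let $k_0$ be the last $k$ with $d_k\sqrt N<qG$, and let $k_0=0$ if there is none. We assume $k_0<\infty$ until Section A.4. This holds in two cases:

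- If $N\ge q^2G^2/d^2$, then $k_0=0$.
- If $d_k\to\infty$, then $k_0$ is bounded independently of $N$.

Until Section A.4, all constants are polynomially bounded in $L,G,\Delta,\Theta_0,\epsilon_1^{\pm1},\epsilon_2^{\pm1},k_0$ and $\max\{1,\rho_0\}$. For $\mu\in(0,1]$, put $\varepsilon_\mu=\mu^{1/(3-4a)}$ if $a<3/4$, and $\varepsilon_\mu=0$ if $a=3/4$.

Theorems 5.1 and 5.3 follow from the next statement.

**Theorem A.1.** *Assume (A1)–(A4). Let $1/4\le c\le1$, $1/2\le a\le3/4$ and $0<\rho_k\le\rho_0k^{-a}$. There are constants $C_*,C$ such that, if $\mu=C_*\rho_0^2\Lambda\ell/N\le1$, then with probability at least $1-\delta$,*
$$\min_{k\le T}\|\bar G_k\|^2\le\frac{C(\Lambda+\ell)}{\sum_{k\le T}\rho_k}+C_*\varepsilon_\mu.$$

## A.1 PRELIMINARY

For use in Appendix C, we prove the lemmas and Proposition A.1 with (A4) replaced by
$$\textbf{(A4′)}\qquad\mathbb E\exp\big(\|g(X,Z)-\nabla f(X)\|^2/\sigma^2\big)\le e\quad\text{for all }X.$$
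Here $G$ is any fixed number with $\sigma\le2G$. Call $t$ *regular* if $\|G_k\|\le G$ and $\|\bar G_k\|\le G$ for all $k\le t$. Under (A3) and (A4), assumption (A4′) holds with $\sigma=2G$, and almost surely every $t$ is regular.

Let $\tau_k=1-\beta_{2,k}$, so that $k^{-c}/2\le\tau_k\le k^{-c}$. Define
$$V_k^0=\beta_{2,k}V_{k-1}+\tau_k\epsilon_1\mathbf 1_n\mathbf 1_m^\top,\qquad H_k=1/\sqrt{\mathrm{Fac}(V_k^0)},\qquad E_k=D_k-H_k\odot G_k.$$
The matrix $H_k$ is predictable, and
$$D_k=H_k\odot\bar G_k+H_k\odot\xi_k+E_k.\tag{2}$$

## A.2 TECHNICAL LEMMAS

**Lemma A.1.** *Let $k$ be regular and $B=2qG^3/\epsilon_1+qGk_0$. All entries of $1/\sqrt{W_k}$ and $H_k$ lie in $[p,q]$. Moreover, $\|D_k\|\le qG$ and $\|E_k\|\le\min\{qG,Bk^{-c}\}$.*

*Proof.* Let $\epsilon'=\epsilon_1(1-\prod_{j\le k}\beta_{2,j})\in[\epsilon_1/2,\epsilon_1]$. Each of $V_k$ and $V_k^0$ equals $\epsilon'\mathbf 1_n\mathbf 1_m^\top$ plus a nonnegative matrix with total sum $s\le G^2$. An entry of its factorization therefore has the form
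$$\frac{(r+m\epsilon')(r'+n\epsilon')}{s+N\epsilon'},\qquad0\le r,r'\le s.$$
This is at least $\epsilon'^2/(s+\epsilon')\ge q^{-2}$. Since $m+n\le N+1$, the numerator is at most $(s+\epsilon')(s+N\epsilon')$, so the entry is at most $p^{-2}$.

Both $D_k$ and $H_k\odot G_k$ are thus obtained by multiplying the entries of $G_k$ by numbers in $[0,q]$. This gives $\|D_k\|\le qG$ and $\|E_k\|\le qG$, which suffices for $k\le k_0$.

For $k>k_0$ we have $\mathrm{RMS}(U_k)\le qG/\sqrt N\le d_k$, so $D_k=U_k$. Each row, column and total sum of $V_k^0$ is at least $\epsilon_1/2$. On passing to $V_k$, it increases by at most $\tau_kG^2$, so its logarithm increases by a number in $[0,2\tau_kG^2/\epsilon_1]$.

It follows that the logarithms of corresponding entries of $1/\sqrt{W_k}$ and $H_k$ differ by at most $2\tau_kG^2/\epsilon_1$. The entries themselves differ by at most $2q\tau_kG^2/\epsilon_1$. Multiplying by $\|G_k\|\le G$ completes the proof. ∎

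The next lemma is a time-uniform form of a standard inequality (Li & Orabona, 2020).

**Lemma A.2.** *Let $Y_k$ be predictable matrices and let $\lambda>0$ be deterministic. With probability at least $1-\delta$, for all $t$,*
$$\sum_{k\le t}\langle Y_k,\xi_k\rangle\le\lambda\sigma^2\sum_{k\le t}\|Y_k\|^2+\frac{\log(1/\delta)}\lambda.$$

*Proof.* Condition on the past, and put $x=\lambda\langle Y_k,\xi_k\rangle$ and $u=\lambda\sigma\|Y_k\|$. We claim that $\mathbb Ee^x\le e^{u^2}$. We may assume $u>0$. Then $\mathbb Ex=0$ and $\mathbb Ee^{x^2/u^2}\le e$.

If $u\le1$, the claim follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. If $u>1$, it follows from $x\le u^2/2+x^2/(2u^2)$ and Jensen's inequality. The products of the variables $e^{x-u^2}$ therefore form a nonnegative supermartingale. Ville's maximal inequality gives the result. ∎

**Lemma A.3.** *Fix a deterministic $\bar\eta>0$, and let $C_1=\max\{16G^2q^2/p,\ B^2/p,\ Lq^2G^2/2\}$. With probability at least $1-\delta$, every regular $t$ with $\max_{k\le t}\eta_k\le\bar\eta$ satisfies*
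$$f(X_{t+1})-f^*+\frac p2\sum_{k\le t}\eta_k\|\bar G_k\|^2\le\Delta+C_1\Big(\bar\eta\log\frac1\delta+\sum_{k\le t}\eta_k(\eta_k+k^{-2c})\Big).$$

*Proof.* Put $Y_k=-\eta_kH_k\odot\bar G_k$. We use smoothness, (2), Lemma A.1, and the inequality $\|\bar G_k\|\|E_k\|\le\frac p4\|\bar G_k\|^2+\|E_k\|^2/p$. For regular $k$ they give
$$f(X_{k+1})\le f(X_k)-\frac{3p}4\eta_k\|\bar G_k\|^2+\langle Y_k,\xi_k\rangle+\frac{B^2}p\eta_kk^{-2c}+\frac{Lq^2G^2}2\eta_k^2.$$
Apply Lemma A.2 with $\lambda=p/(16G^2q^2\bar\eta)$. For the indices under consideration, $\lambda\sigma^2\|Y_k\|^2\le\frac p4\eta_k\|\bar G_k\|^2$. Summing over $k\le t$ proves the claim. ∎

To control the scale of the iterates, define
$$b_k=\eta_k\big(\|\bar G_k\|^2+k^{-1/2}\big),\qquad z_k=\sum_{j<k}\sqrt{\rho_jb_j}.$$
In the next two lemmas and in Proposition A.1, the parameters $c,a,\rho_k$ are as in Theorem A.1.

**Lemma A.4.** *Suppose that $128G^2q^2\rho_0^2\Lambda\ell\le N$, and let $C_2=30(1+q^2+B^2)$. With probability at least $1-\delta/2$, every regular $k\le T$ satisfies*
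$$\theta_k\le C_2\big(\theta_1+z_k^2/N\big).$$

*Proof.* Let $\phi_k=(\epsilon_2^2+\|X_k\|^2/N)^{1/2}$. Then $\theta_k\le\phi_k\le\sqrt2\theta_k$ and $\|X_k\|\le\sqrt N\phi_k$. For regular $k$, the inequality $\log x\le x-1$ and (2) give
$$\log\frac{\phi_{k+1}}{\phi_k}\le\frac{-2\eta_k\langle X_k,D_k\rangle+\eta_k^2\|D_k\|^2}{2N\phi_k^2}\le y_k+\zeta_k,\tag{3}$$
where
$$y_k=\frac{\eta_k\|H_k\odot\bar G_k+E_k\|}{\sqrt N\phi_k},\qquad\zeta_k=\langle Y_k,\xi_k\rangle+\frac{q^2G^2\rho_k^2}{2N},\qquad Y_k=-\frac{\eta_kH_k\odot X_k}{N\phi_k^2}.$$

Put $v=4G^2q^2\rho_0^2\Lambda/N$, so that $v\ell\le1/32$. At regular times, $\|Y_k\|\le q\rho_k/\sqrt N$. Also $\sum_{k\le T}\rho_k^2\le\rho_0^2\Lambda$, because $a\ge1/2$. Hence $\sigma^2\sum_{j\le k}\|Y_j\|^2\le v$ for regular $k\le T$.

Apply Lemma A.2 to $Y_k$ and to $-Y_k$, each with failure probability $\delta/4$ and with $\lambda=\sqrt{\log(4/\delta)/v}$. At regular times up to $T$, the partial sums of $\langle Y_k,\xi_k\rangle$ then have absolute value at most
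$$2\sqrt{v\log(4/\delta)}\le2\sqrt{2v\ell}\le1/2.$$
The remaining terms of $\zeta_k$ sum to at most $v/8$. Thus $I_k=\sum_{j<k}\zeta_j$ satisfies $|I_k|\le1$ for every regular $k\le T$.

By Lemma A.1 and $c\ge1/4$,
$$y_k\le\frac{2qG\rho_0}{\sqrt N}\le1,\qquad\phi_ky_k^2\le\frac{2(q^2+B^2)\rho_kb_k}N.$$
Set $u_k=\sqrt{\phi_k}\,e^{-I_k/2}$. Then (3) gives
$$u_{k+1}\le u_ke^{y_k/2}\le u_k+u_ky_k\le u_k+\sqrt{2e(q^2+B^2)\rho_kb_k/N}.$$
Summing and squaring, we obtain
$$\theta_k\le eu_k^2\le2e\phi_1+4e^2(q^2+B^2)z_k^2/N\le C_2(\theta_1+z_k^2/N).\qquad∎$$

We also need an elementary inequality of Hardy type.

**Lemma A.5.** *Let $s_k=z_k^2/(\rho_0k^{1-a})$. If $\sum_{j<t}b_j\le M$, then $\max_{k\le t}s_k\le8M$ and $\sum_{k\le t}s_k/k\le64M$.*

*Proof.* Since $a\le3/4$, we have $\sum_{j<k}\rho_jj^{-1/8}\le8\rho_0k^{7/8-a}$. The Cauchy–Schwarz inequality gives
$$s_k\le8k^{-1/8}\sum_{j<k}j^{1/8}b_j,$$
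which implies the first claim. For the second, exchange the order of summation and use $\sum_{k>j}k^{-9/8}\le8j^{-1/8}$. ∎

## A.3 PROOF OF THEOREM A.1

**Proposition A.1.** *There is a constant $C_*\ge1$ with the following property. Let $\mu\in(0,1]$ and suppose that $r:=\rho_0^2\Lambda\ell/(N\mu)\le1/C_*$. With probability at least $1-\delta$, every regular $t\le T$ with $\min_{k\le t}\|\bar G_k\|^2\ge C_*\varepsilon_\mu$ satisfies*
$$f(X_{t+1})-f^*+\frac p4\sum_{k\le t}\eta_k\|\bar G_k\|^2\le\Delta+C_*(\rho_0+r)(\Lambda+\ell).\tag{4}$$

*Proof.* **Choice of constants.** Set
$$C_3=C_2(\epsilon_2+\Theta_0),\qquad C_4=1+C_3\max\{1,\rho_0\},\qquad C_5=\frac{8(\Delta+2C_1C_4^2)}p+C_4,$$
$$C_*=\max\big\{1,\ 128G^2q^2,\ 128C_2C_5,\ 8C_1C_4/p,\ 2C_1C_4(C_3+128C_2C_5)\big\}.$$
Let
$$M=C_5(\Lambda+\ell),\qquad\nu=\frac{64C_2\rho_0^2M}{N\mu},\qquad\bar\eta=C_3\rho_0+\nu.$$
Since $\Lambda+\ell\le2\Lambda\ell$, we have $\nu\le128C_2C_5r\le1$, and hence $\bar\eta\le C_4$. The hypothesis of Lemma A.4 holds because $\mu\le1$. We work on the intersection of its event with the event of Lemma A.3 for this $\bar\eta$ and failure probability $\delta/2$.

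Put $K=\varepsilon_\mu^{-2}\in[1,\infty]$. For all $k\ge1$,
$$k^{1-2a}\le\mu^{-1}(k\wedge K)^{-1/2}.\tag{5}$$
This is immediate for $a=3/4$. For $a<3/4$ we have $K^{3/2-2a}=1/\mu$, which proves (5) for $k\le K$. For $k>K$, use $k^{1-2a}\le K^{1-2a}$.

The times $t$ described in the proposition form an initial segment of the positive integers. We show by induction that each of them satisfies (4) and $\sum_{k\le t}b_k\le M$. Assume that $\sum_{k<t}b_k\le M$, which is trivial for $t=1$.

**Estimating the step-sizes.** Lemmas A.4 and A.5, together with (5), give for $k\le t$
$$\eta_k\le C_3\rho_k+\frac{C_2\rho_0^2}Nk^{1-2a}s_k\le C_3\rho_k+\frac{\nu s_k}{64M}(k\wedge K)^{-1/2}\le\bar\eta\,(k\wedge K)^{-1/2}.\tag{6}$$
The second bound in (6) and Lemma A.5 imply
$$\sum_{k\le t\wedge K}\eta_kk^{-1/2}\le C_3\rho_0\Lambda+\nu\le\bar\eta\Lambda.$$
For $K<k\le t$ we have $(k\wedge K)^{-1/2}=\varepsilon_\mu\le\|\bar G_k\|^2/C_*$. Writing $Q=\sum_{k\le t}\eta_k\|\bar G_k\|^2$, we conclude that
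$$\sum_{k\le t}\eta_k(k\wedge K)^{-1/2}\le\bar\eta\Lambda+Q/C_*.\tag{7}$$

**Putting together.** By (6), we have $\eta_k\le\bar\eta$ and $\eta_k+k^{-2c}\le2C_4(k\wedge K)^{-1/2}$ for $k\le t$. Insert (7) into Lemma A.3, and absorb the term $2C_1C_4Q/C_*\le pQ/4$. This yields
$$f(X_{t+1})-f^*+\frac p4Q\le\Delta+2C_1C_4\bar\eta(\Lambda+\ell).\tag{8}$$
Since $\bar\eta\le C_3\rho_0+128C_2C_5r$, inequality (4) follows. Finally, (7), (8) and $\bar\eta\le C_4$ give
$$\sum_{k\le t}b_k\le2Q+C_4\Lambda\le C_5(\Lambda+\ell)=M.$$
This completes the induction. ∎

*Proof of Theorem A.1.* Every time is regular, and the stated $\mu$ gives $r=1/C_*$. If some $k\le T$ has $\|\bar G_k\|^2<C_*\varepsilon_\mu$, there is nothing to prove. Otherwise, apply (4) with $t=T$ and use $\eta_k\ge\epsilon_2\rho_k$. ∎

## A.4 PROOFS OF THEOREMS 5.1–5.3

*Proof of Theorem 5.1.* If $N<q^2G^2/d^2$, then $\|\bar G_1\|^2\le G^2\le q^2G^4/(d^2N)$, and we are done. Otherwise $k_0=0$.

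Use Theorem A.1 with $a=1/2$ and the horizon $T'=T\wedge N^2$. For this horizon, $\Lambda\le\log(eT')\le2\log(eN)$. If $\mu>1$, the bound $\|\bar G_1\|^2\le G^2\mu$ suffices. If $\mu\le1$, we obtain
$$\min_{k\le T}\|\bar G_k\|^2\le C\Big(\frac{\log(eT')+\ell}{\sqrt{T'}}+\frac{\ell\log(eN)}N\Big).$$
For $T'=T$ this is the claim. For $T'=N^2$, the first term is at most three times the second. ∎

*Proof of Theorem 5.2.* For each $j\ge1$, apply Lemma A.3 with $\bar\eta_j=2^j\epsilon_2\rho_0$ and failure probability $2^{-j}\delta$. All these conclusions hold together with probability at least $1-\delta$.

Given $T$, choose $j$ with $2^{j-1}\epsilon_2\le\max_{k\le T}\theta_k<2^j\epsilon_2$. Then $\bar\eta_j\log(2^j/\delta)\le C(1+\Theta_T)^2\ell$. The theorem follows from
$$\frac{\epsilon_2\rho_0}{\sqrt k}\le\eta_k\le\frac{(\epsilon_2+\Theta_T)\rho_0}{\sqrt k},\qquad\sum_{k\le T}k^{-1/2}\ge\sqrt T.\qquad∎$$

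*Proof of Theorem 5.3.* Here $\Lambda\le1+1/(a-1/2)$ and $\sum_{k\le T}\rho_k\ge\rho_0T^{1-a}$.

In (i), the cases $N<q^2G^2/d^2$ and $\mu>1$ follow from $\|\bar G_1\|\le G$. The remaining case is Theorem A.1 with $k_0=0$.

In (ii), the hypotheses bound $k_0$ and ensure $\mu\le1$. Theorem A.1 then applies with $\varepsilon_\mu=0$, and its constants are independent of $\rho_0\le1$. ∎

# B PROOF DETAIL FOR THE LOWER BOUNDS

Constants follow the convention of Section 5. We keep $p$ and $q$ from Appendix A and put $p'=\min\{p,d/G\}$. Other auxiliary symbols are local to this appendix.

## B.1 PRELIMINARY

**Reduction to three variables.** Index the coordinates of $\mathbb R^3$ modulo 3. Define a linear isometry $J:\mathbb R^3\to\mathbb R^{n\times m}$ by $(Jz)_{ij}=z_{i+j}/\sqrt3$ for $i,j\le3$, with all other entries zero. A function $F$ and an oracle $g$ on $\mathbb R^3$ lift to $F(J^\top X)$ and $Jg(J^\top X,Z)$. This lift preserves (A1)–(A4).

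Each of the first three rows and columns of $Jg$ has squared norm $|g|^2/3$. So if $G_j=Jg_j$ for all $j\le k$, then $W_k$ is constant on the leading $3\times3$ block. Its value $w$ there depends continuously on $|g_1|,\dots,|g_k|$ and on nothing else random. Starting from $X_1=Jz_1$, we therefore have $X_k=Jz_k$ with
$$z_{k+1}=z_k-\gamma_k\theta_k\rho_kg_k,\qquad\gamma_k=\min\{w^{-1/2},\,d_k\sqrt N/|g_k|\}\in[p',q].\tag{9}$$
The range of $\gamma_k$ follows from Lemma A.1 whenever $|g_j|\le G$ for $j\le k$. We write $z=(x,y)\in\mathbb R\times\mathbb R^2$.

**The landscape.** Fix a smooth function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\chi'\le2$. Fix a smooth function $\psi$ supported in $[1/2,4]$ and equal to 1 on $[1,3]$. For $s_0>0$, define
$$\varrho(s)=2+\chi(s-s_0-2)\sin s,\qquad b(s)=\chi(s-s_0)(5+2\cos s),$$
$$\alpha(s)=\int_{s_0}^s(b\varrho'-1),\qquad\Phi(s,u)=\alpha(s)+\psi(u)\,b(s)\,(u-\varrho(s)).$$
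For $s\le s_0$ we have $\Phi=s_0-s$. For $s\ge s_0+3$ we have $\alpha'(s)=5\cos s+\cos2s$, which has a bounded antiderivative.

Hence $\Phi$ is bounded below by an absolute constant. The function $\Phi-\alpha$ and all first and second derivatives of $\Phi$ are bounded in absolute value by an absolute constant. Direct differentiation gives
$$\nabla\Phi(s,\varrho(s))=(-1,\ b(s)).\tag{10}$$

**Lemma B.1.** *For all $s\in\mathbb R$ and $0\le t\le1/7$,*
$$0\le\varrho(s+t)^2-\big(\varrho(s)-tb(s)\big)^2\le60t.$$

*Proof.* We have $1\le\varrho\le3$, $|\varrho'|\le3$ and $0\le b\le7$. In particular, $\varrho(s)-tb(s)\ge0$. If $s\le s_0+1$, then $\varrho$ is constant on $[s,s+t]$. Otherwise $b(s)\ge3$. In both cases, $\varrho(s)-tb(s)\le\varrho(s+t)$. These two numbers differ by at most $10t$, and their sum is at most 6. ∎

## B.2 PROOF OF THEOREM 6.1

We use a curvature parameter $\lambda$ and a slope $\varepsilon$, chosen in that order. Put
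$$h=\varepsilon/\lambda,\qquad s_0=\frac\Delta{2\varepsilon h},\qquad\vartheta=\frac\varepsilon{\sqrt N},\qquad F(x,y)=\varepsilon h\,\Phi(x/h,|y|/h).$$
Start at $x_1=0$ and $y_1=(2h,0)$. We require
$$3h\le\min\{\epsilon_2,\Theta_0\},\qquad q\rho_0\vartheta\le1,\qquad\varepsilon\le G/10.\tag{11}$$

We will construct a trajectory with the following properties for all $k$:

- the numbers $x_k$, $|y_k|$ and $|g_k|$ are deterministic;
- $|y_k|\le3h$ and $|g_k|\le G$;
- the first component of $g_k$ is $-\varepsilon$.

Steps 1 and 2 derive consequences of these properties, valid as far as the trajectory has been constructed. Steps 3 and 4 carry out the construction.

**Step 1. Growth of the weights.** Let $v_k=\epsilon_2+x_k/\sqrt N$. Then $v_k/2\le\theta_k\le v_k$. By (9), $v_{k+1}=v_k+\gamma_k\theta_k\rho_k\vartheta$, so
$$1+p'\rho_k\vartheta/2\le v_{k+1}/v_k\le1+q\rho_k\vartheta\le2.\tag{12}$$

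Let $k_1$ be the least positive integer with $p'\rho_0\vartheta k_1^{1-a}\ge2$. For $k\ge k_1$, (12) gives $v_{k+1}/v_k\ge1+1/k$. So $v_k\rho_k$ increases to infinity from $k_1$ onward. For $k\le k_1$,
$$\log(v_k/\epsilon_2)\le4q\rho_0\vartheta(k_1-1)^{1-a}\le8q/p'.$$

We require
$$\lambda\le\big(7q\rho_0\epsilon_2e^{8q/p'}\big)^{-1}.\tag{13}$$
Let $K$ be the first index with $\lambda qv_K\rho_K>1/7$. By the preceding bounds, $k_1<K<\infty$.

Write $s_k=x_k/h$ for $k\ge1$, and $t_k=s_{k+1}-s_k=\lambda\gamma_k\theta_k\rho_k$. Then
$$t_k\ge\lambda p'v_k\rho_k/2\quad\text{for all }k,\qquad t_k\le1/7\quad\text{for }k<K.\tag{14}$$

**Step 2. Choice of the slope.** We choose $\varepsilon$ so that
$$\lambda p'v_k\rho_k/2\ge240\,\varepsilon^2/G^2\qquad\text{whenever }s_k>s_0.\tag{15}$$
If $s_k>s_0$, then $k\ge2$ and $v_k\ge v_*:=\Delta/(2\varepsilon\sqrt N)$. By (12) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$,
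$$\log(v_k/\epsilon_2)\ge p'\rho_0\vartheta k^{1-a}/8\qquad(k\ge2).\tag{16}$$

Let $\nu=a/(1-a)\in[1,3)$, so that $\rho_k=\rho_0(k^{1-a})^{-\nu}$. The function $v\mapsto v/\log^\nu(e^3v/\epsilon_2)$ is increasing on $[\epsilon_2,\infty)$. Provided $v_*\ge\epsilon_2$, (16) therefore gives
$$v_k\rho_k\ge\frac{\kappa\,\vartheta^\nu v_*}{\log^\nu(e^3v_*/\epsilon_2)}.$$
Since $\varepsilon^2=N\vartheta^2$ and $\vartheta=\Delta/(2Nv_*)$, condition (15) holds as soon as
$$v_*^{3-\nu}\ge CN^{\nu-1}\log^\nu(e^3v_*/\epsilon_2).\tag{17}$$
Here $C$ may depend on $\lambda$ but not on $N$.

Take $v_*=M$ if $\nu=1$, and $v_*=M(N^{\nu-1}\log^\nu N)^{1/(3-\nu)}$ if $\nu>1$. Then (17) holds for all $N\ge9$ once the constant $M$ is large enough. This choice of $v_*$ defines $\varepsilon$:
$$\varepsilon^2=\frac{\Delta^2}{4M^2}\cdot\begin{cases}N^{-1},&a=1/2,\\(N\log^{2a}N)^{-1/(3-4a)},&a>1/2.\end{cases}\tag{18}$$
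As $\varepsilon\le\Delta/M$ and $v_*\ge M$, a large $M$ also ensures (11) and $v_*\ge\epsilon_2$.

**Step 3. The iterations $k<K$.** We maintain the identity $|y_k|=h\varrho(s_k)$, which holds at $k=1$. Let $y^\perp$ denote $y$ rotated by a right angle, and let the $Z_k$ be independent uniform signs. For a number $\omega\in[0,G/2]$, consider
$$g_k=\nabla F(x_k,y_k)+Z_k\,\omega\,\big(0,\ y_k^\perp/|y_k|\big).$$
By (10), the first component of $g_k$ is $-\varepsilon$, and
$$|g_k|^2=\varepsilon^2(1+b(s_k)^2)+\omega^2\le G^2.$$
Hence $t_k$ is a deterministic continuous function of $\omega$ that obeys (14). For either sign of $Z_k$,
$$|y_{k+1}|^2/h^2=\big(\varrho(s_k)-t_kb(s_k)\big)^2+t_k^2\omega^2/\varepsilon^2.\tag{19}$$

We need (19) to equal $\varrho(s_k+t_k)^2$. If $s_k\le s_0$, the choice $\omega=0$ works. Suppose that $s_k>s_0$.

- At $\omega=0$, Lemma B.1 shows that (19) is at most $\varrho(s_k+t_k)^2$.
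- At $\omega=G/2$, (14) and (15) give $t_k^2\omega^2/\varepsilon^2\ge60t_k$. By Lemma B.1, (19) is then at least $\varrho(s_k+t_k)^2$.

The intermediate value theorem provides a deterministic $\omega_k$ for which equality holds.

**Step 4. The iterations $k\ge K$.** We prescribe $g_k=(-\varepsilon,0)$, so that $y_k$ stays fixed. Since $K>k_1$, we have $v_k\rho_k\ge v_K\rho_K$ for $k\ge K$. By (12), we also have $v_{K-1}\rho_{K-1}\ge v_K\rho_K/2$. So (14) gives
$$t_k\ge t_*:=p'/(28q)\qquad(k\ge K-1).$$

Because these iterates are separated, we can fit the function to the prescribed gradients. This is a familiar device in divergence examples; see, for instance, Varner & Patel (2024). Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi'(0)=-1$. Put $\bar\alpha=\alpha(s_{K-1})$ and
$$\tilde\Phi(s,u)=\bar\alpha+\Big[1-\chi\Big(\frac{2(s-s_{K-1})}{t_*}\Big)\Big]\big(\Phi(s,u)-\bar\alpha\big)+t_*\sum_{k\ge K}\varphi\Big(\frac{s-s_k}{t_*}\Big).$$
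The bumps have disjoint supports, all to the right of $s_{K-1}+t_*/2$. Consequently, $\tilde\Phi$ and $\Phi$ have the same values and gradients for $s\le s_{K-1}$. Also, $\nabla\tilde\Phi(s_k,u)=(-1,0)$ for all $k\ge K$.

**Step 5. Verification of the assumptions.** On the strip where the cutoff varies, $|\Phi-\bar\alpha|$ is bounded by an absolute constant. Moreover, $\tilde\Phi$ does not depend on $u$ for $u\le1/2$. Hence
$$\tilde F(x,y)=\varepsilon h\,\tilde\Phi(x/h,|y|/h)$$
is smooth. For a constant $C'$ that depends only on $t_*$, it satisfies
$$|\nabla\tilde F|\le C'\varepsilon,\qquad\|\nabla^2\tilde F\|_{\rm op}\le C'\lambda,\qquad\tilde F(z_1)-\inf\tilde F\le\Delta/2+C'\varepsilon^2/\lambda.$$
The number $t_*$ does not depend on $\lambda$, $\varepsilon$ or $N$. We may therefore first choose $\lambda$ to satisfy (13) and $C'\lambda\le L$. We then take $M$ large enough for Step 2, for $C'\varepsilon\le G/2$, and for $C'\varepsilon^2/\lambda\le\Delta/2$.

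Define the oracle as follows. If $x=x_k$ for some $k<K$ and $y\ne0$, it returns $\nabla\tilde F(x,y)+Z\omega_k(0,y^\perp/|y|)$. Elsewhere it returns $\nabla\tilde F(x,y)$. The $x_k$ are distinct, so this is a function of the query point and the sign $Z$ alone. It is unbiased and bounded by $G$. By (11), $\mathrm{RMS}(X_1)\le\Theta_0$.

By induction on $k$, Adafactor follows the constructed trajectory on this instance. At every iterate, $\partial_x\tilde F=-\varepsilon$. Thus (18) gives the lower bound on the gradients, and (16) gives the growth of $\mathrm{RMS}(X_k)$. ∎

## B.3 PROOF OF THEOREM 6.2

In both parts, $X_1=0$ and $f(X)=F(x)$, where $x$ is the $(1,1)$ entry of $X$ and
$$F'(x)=\min\big\{0,\ -\varepsilon+L\max\{x-x_0,0\}\big\}.$$
For $x_0>0$, this function is $L$-smooth, $|F'|\le\varepsilon$, and $F(0)-\inf F=\varepsilon x_0+\varepsilon^2/(2L)$. The oracle is zero in all other entries.

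**Part (i).** Use exact gradients. Set $\varepsilon^2=\kappa T^{a-1}$ and $x_0=4q\epsilon_2\rho_0\varepsilon T^{1-a}$. For small $\kappa$, we have $\varepsilon\le G$ and $F(0)-\inf F\le\Delta$. Since $T^{1-a}\le N$, we also have $x_0\le\epsilon_2\sqrt N$ for small $\kappa$.

By induction on $k\le T$, it follows that $\theta_k=\epsilon_2$ and
$$0\le x_{k+1}\le q\epsilon_2\varepsilon\sum_{j\le k}\rho_j\le x_0.$$
So the gradient norm equals $\varepsilon$ at each of the first $T$ iterates.

**Part (ii).** For $n=1$ we have $W_k=V_k$. The $(1,1)$ entry of $D_k$ is therefore
$$u_k(g)=g/\sqrt{A+\tau_kg^2},$$
where $g$ is the corresponding entry of $G_k$ and $A=(V_k^0)_{11}$ is predictable. The function $u_k$ is odd and $q$-Lipschitz.

Let $Z=G/2$ with probability $1/3$, and $Z=-G/4$ otherwise. Then $\mathbb EZ=0$. Since $A+\tau_kG^2\le p^{-2}$, the mean value theorem gives
$$\mathbb E_Zu_k(Z)=\frac G6\Big[\Big(A+\frac{\tau_kG^2}4\Big)^{-1/2}-\Big(A+\frac{\tau_kG^2}{16}\Big)^{-1/2}\Big]\le-\frac{G^3p^3\tau_k}{64}\le-2\kappa_1k^{-c},$$
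where $\kappa_1=G^3p^3/256$.

Set $\varepsilon=\kappa_1T^{-c}/q$ and $x_0=\Delta/(2\varepsilon)$, and use the oracle $F'(x)-\mathrm{sgn}(x)Z$. For large $T$ this is an instance. Oddness and the Lipschitz bound give, for $k\le T$,
$$x_k\,\mathbb E[u_k(g_k)\mid\text{past}]\ge(2\kappa_1k^{-c}-q\varepsilon)|x_k|\ge\kappa_1k^{-c}|x_k|.$$
Using $\eta_k\ge\rho_k|x_k|/\sqrt N$ and $\eta_k^2\le\rho_k^2(\epsilon_2^2+x_k^2/N)$, we obtain
$$\mathbb E[x_{k+1}^2\mid\text{past}]\le\Big(1+\frac{q^2G^2\rho_k^2-2\kappa_1\rho_kk^{-c}}N\Big)x_k^2+q^2G^2\epsilon_2^2\rho_k^2.$$

As $c<1/4$, the factor in parentheses is at most 1 for all $k\ge k_2$, where $k_2$ is independent of $N$ and $T$. Up to time $k_2$, the inequality $|x_{k+1}|\le|x_k|+qG\rho_0(\epsilon_2+|x_k|)$ bounds $|x_k|$ by a constant. For $k_2\le k\le T$, the process
$$x_k^2+q^2G^2\epsilon_2^2\sum_{j=k}^T\rho_j^2$$
is a nonnegative supermartingale.

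By Ville's inequality, $\max_{k\le T}x_k^2\le C\log(eT)$ with probability at least $3/4$. For large $T$ this is less than $x_0^2$, which is of order $T^{2c}$. On this event, each of the first $T$ gradient norms equals $\varepsilon$. ∎

# C AN EXTENSION TO SUB-GAUSSIAN NOISE WITH UNBOUNDED GRADIENTS

For a polylogarithmically small $\rho_0$, no bound on the gradients is needed. The proof controls them by induction on the function value, a technique used in the analysis of Adam by Li et al. (2023); see also Hong & Lin (2025).

**Theorem C.1.** *Assume (A1)–(A3) and (A4′). Let $1/4\le c\le1$ and $\rho_k=\rho_0/\sqrt k$. There is $\Xi\ge1$, polylogarithmic in $T/\delta$ and independent of $m,n,\rho_0$, with the following property. If $\rho_0\le1/\Xi$, then with probability at least $1-2\delta$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le\Xi\Big(\frac1{\rho_0\sqrt T}+\frac1{mn}\Big).$$
*If $\theta_k$ is replaced by 1 and $d_k\ge k^\gamma$ for a fixed $\gamma>0$, the term $1/(mn)$ can be omitted.*

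*Proof.* Put
$$G=\sqrt{2L(\Delta+1)}+\sigma\sqrt{\log(eT/\delta)}.$$
By Markov's inequality and a union bound, $\max_{k\le T}\|\xi_k\|^2\le\sigma^2\log(eT/\delta)$ with probability at least $1-\delta$. Assumptions (A1) and (A2) imply $\|\nabla f\|^2\le2L(f-f^*)$. On this event, a time $t\le T$ is therefore regular whenever
$$f(X_k)-f^*\le\Delta+1\qquad\text{for all }k\le t.\tag{20}$$

If $N<q^2G^2/d^2$, the first claim follows from $\|\bar G_1\|^2\le q^2G^4/(d^2N)$. Otherwise $k_0=0$. We then apply Proposition A.1 with $a=1/2$ and $\mu=1/N$, so that $r=\rho_0^2\Lambda\ell$. For $\rho_0\le1$, the constant $C_*$ is polylogarithmic in $T/\delta$. We can thus choose $\Xi$ so that $\rho_0\le1/\Xi$ implies
$$C_*(\rho_0+r)(\Lambda+\ell)\le1.$$
In particular, $r\le1/C_*$.

If $\min_{k\le T}\|\bar G_k\|^2<C_*/N$, we are done. Otherwise, (4) shows that (20) at time $t\le T$ implies (20) at time $t+1$. Since (20) holds at $t=1$, the time $T$ is regular. Then (4) gives
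$$\frac p4\,\epsilon_2\rho_0\sqrt T\,\min_{k\le T}\|\bar G_k\|^2\le\Delta+1,$$
which proves the first claim.

For the second claim, note that $k_0\le(qG)^{1/\gamma}$ is polylogarithmic. The proof of Lemma A.3 applies to any positive predictable step-sizes, so it applies to $\eta_k=\rho_k$ with $\bar\eta=\rho_0$. Its right-hand side is at most $\Delta+2C_1\rho_0(\Lambda+\ell)$, which is at most $\Delta+1$ for a suitable $\Xi$. The same induction shows that $T$ is regular and that
$$\frac p2\,\rho_0\sqrt T\,\min_{k\le T}\|\bar G_k\|^2\le\Delta+1.\qquad∎$$
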